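\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inj}[1]{\lVert #1\rVert_{\mathrm{inj}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pl}{\operatorname{pl}}
\newcommand{\detp}{\operatorname{det}_{+}}
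\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\GME}{GME}
\DeclareMathOperator{\Var}{Var}

\title[Fluctuations and large deviations for random fermionic states]{On the fluctuations and large deviations of the injective norm of Gaussian skew-symmetric tensors and fermionic states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be a real or complex skew-symmetric tensor of order $p$ in dimension $d$, with independent standard Gaussian coordinates. Dartois and Radpay bounded its injective norm from above, for fixed $p$ and for fixed filling fraction $p/d$. We determine the fluctuations and both tails of this norm as $d\to\infty$, uniformly over $3\le p\le d-3$. After an explicit centering and scaling, the norm is within total variation distance $d^{-1/2+\epsilon}$ of the Gumbel law. An explicit formula gives the whole upper tail with the same relative error. The lower tail decays at the much larger speed $\binom dp$, and we find its exact rate: reducing the injective norm by a fixed factor costs as much as reducing the Euclidean norm by that factor. A Gumbel law for the geometric entanglement of a uniformly random fermionic state follows.
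\end{abstract}

\maketitle

\section{Introduction and main results}

\noindent{\bf Setup:} Let $\K$ be $\R$ or $\C$, and put $\beta=1$ or $2$ accordingly. We give $\bigwedge^p\K^d$ the Hermitian product, linear in its second argument, for which the vectors $e_I=e_{i_1}\wedge\dots\wedge e_{i_p}$, $I=\{i_1<\dots<i_p\}$, are orthonormal. Its norm is written $|\cdot|$. The unit simple wedge products, or Slater determinants, form a manifold $\M$. Our object is
\[
\inj{T}=\max_{y\in\M}|\langle T,y\rangle|,\qquad T=\sum_I T_Ie_I,
\]
where the $T_I$ are independent $\mathcal N_\K(0,1)$ variables, so that $\E|T_I|^2=1$. As in \cite{DR25}, the associated state is $\psi_f=T/(\sqrt{p!}\,|T|)$, and its geometric measure of entanglement is $\GME(\psi_f)=-2\log\inj{\psi_f}$.

The Hodge star permutes the coordinates up to signs and preserves Slater determinants. Hence $\inj T$ has the same law for the orders $p$ and $d-p$, and we assume throughout that $3\le p\le d/2$. We write
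\[
q=d-p,\qquad n=pq,\qquad N=\beta n,\qquad D=\binom dp,\qquad \sigma^2=(p-1)(q-1).
\]
The ground state energy $E_0(p)$ of the pure spherical $p$-spin model is given by
\[
E_0(p)^2=\min_{z>1}\mathcal E_p(z),\qquad \mathcal E_p(z)=\frac{(z+p-1)\log z}{z-1},
\]
see Lemma \ref{lem:E0}. We call the minimizer $z_p$ and put $\hat u=\sqrt n\,E_0(p)$.

\medskip
\noindent{\bf Motivations and main results:} The main theorem of Dartois and Radpay \cite[Theorem 1.2]{DR25} gives upper bounds in two regimes. For fixed $p$, the probability that $\inj T/\sqrt n$ exceeds $E_0(p)+\epsilon$ is exponentially small in $n$. For $p=\lfloor\alpha d\rfloor$ the same holds with the threshold $\gamma_\alpha(d)+\epsilon/\sqrt{\log d}$, where
\begin{equation}\label{eq:gamma}
\gamma_\alpha(d)^2=\log d+\log\log d+\frac32+\log(\alpha(1-\alpha))+\frac{\alpha\log\alpha}{2(1-\alpha)}+\frac{(1-\alpha)\log(1-\alpha)}{2\alpha}+o(1).
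\end{equation}
Even with matching lower bounds, such statements leave three questions open. What is the limit law? How large is the upper tail? How rare are the tensors whose norm is smaller than typical? We answer all three, with no restriction on how $p$ grows with $d$.

The answers to the first two questions involve one explicit function. For $u>2\sigma$ let
\[
m=m(u)=\frac{u-\sqrt{u^2-4\sigma^2}}{2\sigma^2},\qquad \lambda=\sigma^2m^2\in(0,1),\qquad a(u)=\beta(u-nm).
\]
With $\ell(t)=-t-\log(1-t)$, define
\[
H(\lambda)=\begin{cases}
\frac12\ell(\lambda)+\frac{(p-1)(p+2)}4\,\ell\big(\frac{-\lambda}{p-1}\big)+\frac{3p(p-1)}4\,\ell\big(\frac{\lambda}{p-1}\big),&\K=\R,\\[4pt]
\frac12\ell(\lambda)+\frac32\ell(-\lambda)+\frac{p^2-1}2\Big[\ell\big(\frac{-\lambda}{p-1}\big)+3\ell\big(\frac{\lambda}{p-1}\big)\Big],&\K=\C.
\end{cases}
\]
Let $\varphi$ be the density of $|T_I|$, which is $\sqrt{2/\pi}\,e^{-u^2/2}$ or $2ue^{-u^2}$, and set
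\[
V=\Big(\frac\beta2\Big)^{N/2}\prod_{j=1}^p\frac{\Gamma(\beta j/2)}{\Gamma(\beta(q+j)/2)},\qquad
\Lambda(u)=\frac{V\varphi(u)}{a(u)}\,m^{-N}e^{N\lambda/2+H(\lambda)}.
\]
Let $u_*$ be the largest solution of $\Lambda(u)=1$, and let $a_*=a(u_*)$. Uniformly in $p$, we have $u_*/\hat u\to1$ and $a_*\asymp\hat u\asymp\sqrt{n\log p}$ (Lemma \ref{lem:Lambda}). The Gumbel law is the law with distribution function $\exp(-e^{-s})$.

\begin{theorem}[Fluctuations and upper tail]\label{thm:gumbel}
Let $\epsilon>0$. For $d\ge d_0(\epsilon)$, for every $3\le p\le d/2$ and for both fields, the total variation distance between the law of $a_*(\inj T-u_*)$ and the Gumbel law is at most $d^{-1/2+\epsilon}$. Moreover,
\[
\sup_{u\ge u_*}\left|\frac{\P(\inj T>u)}{1-e^{-\Lambda(u)}}-1\right|\le d^{-1/2+\epsilon}.
\]
\end{theorem}

\begin{theorem}[Lower tail]\label{thm:lower}
Fix $\theta\in(0,1)$. For both fields and uniformly in $3\le p\le d/2$,
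\[
\lim_{d\to\infty}\binom dp^{-1}\log\P\Big(\inj T\le\theta\sqrt{p(d-p)}\,E_0(p)\Big)=-\frac\beta2\big(\theta^2-1-2\log\theta\big).
\]
\end{theorem}

The rate in Theorem \ref{thm:lower} is that of the event $\{|T|\le\theta\sqrt D\}$. Gaussian concentration only gives the speed $n\log p$. The true speed is of order $d^p$ for fixed $p$, and at fixed filling the probability is doubly exponentially small in $d$.

We now specialize to the two regimes of \cite{DR25}. For $E>2\sqrt{(p-1)/p}$, the annealed complexity of \cite{ABC13} can be written as\footnote{In \cite{DR25} the argument of the log-potential is printed with $\sqrt{(p-1)/p}$ in place of its reciprocal. The numerical values given there, such as $\sqrt3E_0(3)\approx2.870$, agree with the present definition.}
\[
\Sigma_p(E)=\frac12\Big(1+\lambda+\log\frac{p-1}\lambda-E^2\Big),\qquad\text{where }\lambda\in(0,1)\text{ solves } E^2=\frac{(p-1)(1+\lambda)^2}{p\lambda}.
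\]

\begin{corollary}\label{cor:regimes}
Let $d\to\infty$.
\begin{enumerate}
\item Fix $p\ge3$, and let $\vartheta=(p^2-p+2)/4$ if $\K=\R$ and $\vartheta=p^2/2$ if $\K=\C$. Then
\[
a_*\sim\frac{\beta\sqrt n\log z_p}{E_0(p)},\qquad u_*=\sqrt n\,E_0(p)-\frac{\vartheta\log d+O(1)}{a_*},
\]
and $n^{-1}\log\P(\inj T>\sqrt n\,E)\to\beta\Sigma_p(E)$ for every $E>E_0(p)$.
\item Let $p=\lfloor\alpha d\rfloor$ with $\alpha\in(0,1/2]$ fixed. Then $a_*\sim\beta\sqrt{n\log d}$ and $u_*^2/n=\gamma_\alpha(d)^2+o(1)$. For every $\epsilon>0$,
\[
\frac1n\log\P\Big(\frac{\inj T}{\sqrt n}>\gamma_\alpha(d)+\frac\epsilon{\sqrt{\log d}}\Big)\to-\beta\epsilon.
\]
\end{enumerate}
Both large deviation limits also hold with $\sqrt{p!\,D}\,\inj{\psi_f}$ in place of $\inj T$.
\end{corollary}

\begin{corollary}\label{cor:states}
Let $\Gamma_*=\log(p!\,D/u_*^2)$ and fix $\epsilon,s>0$. Uniformly in $3\le p\le d/2$, the law of $\frac12a_*u_*(\Gamma_*-\GME(\psi_f))$ is within Kolmogorov distance $O(d^{-1/2+\epsilon})$ of the Gumbel law, and
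\[
\P\big(\GME(\psi_f)\ge\Gamma_*+s\big)\le\exp\Big(-\Big(\frac{\beta s}2-o(1)\Big)\binom dp\Big).
\]
\end{corollary}

We do not claim that the constant in the last bound is optimal. The matrix case $p=2$ and non-Gaussian entries are not treated.

The closest earlier results concern real symmetric tensors of fixed order, that is, the pure spherical $p$-spin model. Its mean number of critical points was computed in \cite{ABC13} and the second moment in \cite{Sub17}. Subag and Zeitouni \cite{SZ17} then proved a Gumbel law for the ground state. Large deviations of spherical ground states are studied in \cite{HS23}, and non-asymptotic upper tails in \cite{ADD26}. For tensors without symmetry, the Kac--Rice bound of \cite{DM24} was matched at leading order, in the real case and for fixed order, in \cite{BS25}. See also \cite{CM26} for non-convex multi-species models, and \cite{DM26} for upper bounds by a moment method. For real skew-symmetric tensors, the threshold $E_0(p)$ was also derived by field-theoretic methods in \cite{DLSST25}. To our knowledge, none of these works gives the limit law or the lower-tail rate of the skew-symmetric model.

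Several ideas below are borrowed. The Kac--Rice formula on the Grassmannian and the law of the Hessian come from \cite{DR25}. Exact formulas for the density of a Gaussian maximum are due to Aza\"is and Wschebor \cite{AW08}. We condition on a high critical point and show that no higher point is correlated with it, much as in the truncated second moment argument of Huang and Sellke \cite{HS23}. For equal angles and no noise, the inequality behind Lemma \ref{lem:two} is Subag's \cite[Lemma 7]{Sub17}. The minimization formula for $E_0(p)$ is a form of the zero-temperature Parisi formula \cite{CS17}. Second moments of likelihood ratios are a standard tool for spiked tensors \cite{PWB20}, as is Urysohn's inequality in quantum information \cite{AS17}.

Three steps are specific to this paper. We compute the mean determinant of the Hessian up to a factor $1+o(1)$, uniformly in $p$. We prove a two-point inequality for all $p$ principal angles and every noise level. Finally, we show that $T$ is close to a multiple of an average of Slater determinants, which is what yields the lower tail.

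\medskip
\noindent{\bf Organization:} Section \ref{sec:prelim} collects the random matrix and geometric estimates. Theorem \ref{thm:gumbel} is proved in Section \ref{sec:gumbel}, Theorem \ref{thm:lower} in Section \ref{sec:lower}, and the corollaries in Section \ref{sec:cor}. The two fields are treated together. The appendices contain the geometry of the Grassmannian and the computation of the two-point function.

\section{Preliminaries}\label{sec:prelim}

All estimates hold for $d$ large and are uniform in $p$. The constants $c,C>0$ may change from line to line and may depend on parameters that have been fixed. We write $\pl(d)$ for a quantity bounded by a fixed power of $\log d$. For matrices, $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert--Schmidt norms. We shall use the bound
\begin{equation}\label{eq:D}
D\ge c\,d\,n^2\log^2p .
\end{equation}
It is immediate for $p\le5$, and follows from $D\ge\binom d6$ for $p\ge6$.

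\subsection{The centering}

\begin{lemma}\label{lem:E0}
The function $\mathcal E_p$ decreases on $(1,z_p]$, and $z_p>p-1$. The function $\Sigma_p$ is positive before $E_0(p)$ and negative after it. We have $E_0(p)^2\sim\log p$ as $p\to\infty$, and there is $\epsilon_0>0$ such that for all $p\ge3$,
\[
E_0(p)\ge(2+4\epsilon_0)\sqrt{(p-1)/p},\qquad \mathcal E_p(p-1)\ge(1+\epsilon_0)E_0(p)^2 .
\]
\end{lemma}

\begin{proof}
Let $h(z)=(z-1)^2\mathcal E_p'(z)=(z+p-1)(z-1)/z-p\log z$. Then $h(1)=0$ and $h'(z)=(z-1)(z-p+1)/z^2$. So $h$ changes sign once, at a point $z_p>p-1$. With $z=(p-1)/\lambda$ we have $E^2=(z+p-1)^2/(pz)$ and $\Sigma_p(E)=-h(z)/(2p)$. At $z=z_p$ this value of $E^2$ equals $\mathcal E_p(z_p)$, and it exceeds $4(p-1)/p$. Finally,
\[
\log(p-1)\le E_0(p)^2\le\mathcal E_p(p\log p)\sim\log p,\qquad \mathcal E_p(p-1)\sim2\log p,
\]
so the two strict inequalities hold with a uniform margin.
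\end{proof}

Put $u_0=(2+2\epsilon_0)\sigma$. For $u\ge u_0$ we have $m\asymp1/u$ and $\lambda\le1-c$, and
\begin{equation}\label{eq:m}
um=1+\lambda,\qquad m'=-\frac{m^2}{1-\lambda},\qquad \Big(\frac\lambda2-\log m\Big)'=m,\qquad \frac{nm}u\le\frac{pq}{2(p-1)(q-1)} .
\end{equation}

\begin{lemma}\label{lem:Lambda}
For $u\ge u_0$ we have $a\asymp u$, $a'=O(1)$ and $-(\log\Lambda)'=a+O(1/u)$. Moreover,
\begin{equation}\label{eq:logLambda}
\frac2N\log\Lambda(u)=1+\omega(p/d)+\lambda+\log\frac{p-1}\lambda-\frac{u^2}n+O\Big(\frac{\log(du)}d\Big),
\end{equation}
where $\omega(\alpha)=\frac12+\log(1-\alpha)+\frac{(1-\alpha)\log(1-\alpha)}{2\alpha}+\frac{\alpha\log\alpha}{2(1-\alpha)}$. Finally, $u_*/\hat u\to1$ uniformly in $p$.
\end{lemma}

\begin{proof}
The first claims follow from \eqref{eq:m} and $H'(\lambda)=O(\lambda)$. By Stirling's formula,
\[
\log V=\frac N2-\frac\beta2\int_0^p\big[(q+t)\log(q+t)-t\log t\big]\dd t+O(p\log d),
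\]
which gives
\begin{equation}\label{eq:V}
\frac2N\log V=1+\omega(p/d)-\log q+O\Big(\frac{\log d}d\Big).
\end{equation}
This implies \eqref{eq:logLambda}. The function $\omega$ is bounded on $(0,1/2]$ and tends to $0$ at $0$.

For the last claim it suffices to consider sequences along which $p$ is constant or tends to infinity. In the first case, \eqref{eq:logLambda} at $u=\sqrt nE$ tends to $2\Sigma_p(E)$. In the second case, at $u^2=tn\log p$ it equals $(1-t+o(1))\log p$. Lemma \ref{lem:E0} and the monotonicity of $\Lambda$ conclude the proof.
\end{proof}

\subsection{The random matrix model and its properties}

Let $J_{ij}=E_{ij}-E_{ji}$ denote the elementary antisymmetric matrices. In the real case, let $\mathcal K$ be the set of $p\times p$ matrices $J_{ij}$, $i<j$. In the complex case, let it consist of the matrices
\[
\tfrac1{\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes J_{ij},\qquad \tfrac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes J_{ij},\qquad i<j\le p .
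\]

\begin{definition}
Let $(A_\iota)$ list the matrices $K\otimes J_{ab}$ with $K\in\mathcal K$ and $a<b\le q$. We set $W=\sum_\iota\xi_\iota A_\iota$, where the $\xi_\iota$ are independent standard real Gaussians.
\end{definition}

This real symmetric $N\times N$ matrix is $\sqrt n$ times the BHGAE or cBHGAE matrix of \cite{DR25}. The $A_\iota$ are traceless and mutually orthogonal, $\|A_\iota\|_2=2$, and $\E W^2=\sigma^2\Id$. Let $\detp$ be the determinant on positive semidefinite matrices and $0$ on all others. We put
\[
Z(u)=\E\detp(u-W),\qquad \Delta_u=\detp(u-W)/Z(u).
\]

\begin{lemma}\label{lem:W}
We have $\P(\|W\|\ge(2+\epsilon_0)\sigma)\le e^{-cN}$. For each fixed $j\ge1$, $\sup_{u\ge u_0}\E\Delta_u^j\le C$.
\end{lemma}

\begin{proof}
By \cite[Corollary 2.2 and Lemma 2.5]{BBvH23}, a centered Gaussian symmetric matrix with $\|\E W^2\|=\sigma^2$, whose entries have a covariance matrix of norm $v^2$, satisfies $\E\|W\|\le2\sigma+C\sqrt{v\sigma}(\log N)^{3/4}$. Here $v=2$, and $\|W\|$ is $2$-Lipschitz in $\xi$. Gaussian concentration gives the first claim.

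Next let $\Phi=\Tr\log\max(u-W,u-(2+\epsilon_0)\sigma)$. This is a Lipschitz function of $\xi$ with constant $2\sqrt N/(\epsilon_0\sigma)=O(1)$. We have $\detp(u-W)\le e^\Phi$, with equality when $\|W\|\le(2+\epsilon_0)\sigma$. By concentration, $Z(u)\ge ce^{\E\Phi}$ and $\E e^{j\Phi}\le Ce^{j\E\Phi}$.
\end{proof}

\begin{proposition}\label{prop:det}
Uniformly in $3\le p\le q$ and $u\ge u_0$,
\[
Z(u)=\big(1+O(q^{-1/2})\big)\,m^{-N}e^{N\lambda/2+H(\lambda)} .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the tilted measure.} Let $\chi=\min\big(1,(1+(2+\epsilon_0)\sigma-\|W\|)_+\big)$ and $Z_\chi(u)=\E[\chi\det(u-W)]$. Lemma \ref{lem:W} gives $Z_\chi/Z=1-O(e^{-cN})$. Let $\E_u$ denote expectation under the weight $\chi\det(u-W)/Z_\chi$. On its support, $G=(u-W)^{-1}$ satisfies $\|G\|\le C/u$.

The tilted law is invariant under $O(p)\times O(q)$, or $U(p)\times U(q)$, and this group acts irreducibly on $\R^N=\K^{q\times p}$. Hence $\E_uG=\bar m\Id$ for a scalar $\bar m$, and $(\log Z_\chi)'=N\bar m$. Put $G^\circ=G-\bar m\Id$.

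The weight is log-concave, so the Brascamp--Lieb inequality \cite{BL76} gives $\Var_uf\le\E_u|\nabla f|^2$. Since $\partial_\iota G=GA_\iota G$, it follows that $\Var_u\Tr(MG)\le C\|M\|_2^2/u^4$. Therefore every linear map $\mathscr L$ on matrices satisfies
\begin{equation}\label{eq:poincare}
\E_u\|\mathscr L[G^\circ]\|_2^2\le C\|\mathscr L\|_{2}^2/u^4 .
\end{equation}
For a smooth vector $f=(f_\iota)$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\sum_\iota\E_u[\xi_\iota f_\iota]=\sum_\iota\E_u\big[\partial_\iota f_\iota-f_\iota\Tr(A_\iota G)\big]+O\big(e^{-cN}\sup|f|\big).
\end{equation}
Here the supremum is over the support of $\chi$. The error comes from $\nabla\chi$ and is bounded by Lemma \ref{lem:W}.

\emph{Step 2: the covariance operator.} Let $\mathscr S[X]=\sum_\iota A_\iota XA_\iota$ and $\mathscr R[M]=\sum_{K\in\mathcal K}KMK^t$. From $\sum_{a<b}J_{ab}XJ_{ab}^t=\Tr(X)\Id-X^t$ we get
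\[
\mathscr S[M\otimes X]=\mathscr R[M]\otimes(\Tr(X)\Id-X^t).
\]
The same identity shows that $\mathscr R$ has an orthonormal eigenbasis $(M_\nu)$ with $M_\nu^t=\epsilon_\nu M_\nu$, $\epsilon_\nu=\pm1$. Write the eigenvalues as $(p-1)\kappa_\nu$. The nonzero ones have the following multiplicities.
\[
\begin{array}{c|cccc}
(\kappa_\nu,\epsilon_\nu)&(1,+)&(-1,-)&(-\frac1{p-1},+)&(\frac1{p-1},-)\\[2pt]\hline
\R&1&0&(p-1)(p+2)/2&p(p-1)/2\\
\C&1&1&p^2-1&p^2-1
\end{array}
\]
In particular,
\[
H(\lambda)=\tfrac12\sum_\nu(2-\epsilon_\nu)\ell(\kappa_\nu\lambda),\qquad \sum_\nu(p-1)|\kappa_\nu|\le Cp^2,\qquad \|\mathscr S\|_2\le CN.
\]
The matrices $\hat M_\nu=M_\nu\otimes\Id$ satisfy $\mathscr S[\hat M_\nu]=\sigma^2\kappa_\nu\hat M_\nu$, $\|\hat M_\nu\|\le1$ and $\|\hat M_\nu\|_2^2=q$.

\emph{Step 3: one resolvent.} Use $uG=\Id+WG$ and \eqref{eq:ibp} with $f_\iota=\Tr(A_\iota G)$. Here $|f|\le2\|G-u^{-1}\|_2\le CN/u^2$. We obtain
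\begin{equation}\label{eq:loop}
N(\bar m-m)\big(u-\sigma^2(\bar m+m)\big)=Q+O(e^{-cN}/u^2),
\end{equation}
where $Q=\E_u\big[\Tr(G^\circ\mathscr S[G^\circ])-\sum_\iota(\Tr A_\iota G^\circ)^2\big]$. By \eqref{eq:poincare}, $|Q|\le CN^2/u^4$.

The numbers $\sigma^2(\bar m-m)$ and $u-\sigma^2(\bar m+m)$ thus have product $O(1)$, and their sum is $(1-\lambda)/m\ge cu$. So one of them is $O(1/u)$. It is the first one as $u\to\infty$, and hence for all $u\ge u_0$ by continuity. Inserting this in \eqref{eq:loop} gives $\bar m=m+O(u^{-3})$.

Now split $G^\circ$ into $\beta p\times\beta p$ blocks $G_{ab}=G_{ba}^t$, and let $\Theta=\sum_aG_{aa}$. By Step 2,
\[
Q=\E_u\Tr(\Theta\mathscr R[\Theta])-\sum_{a,b}\E_u\Big[\Tr(G_{ab}\mathscr R[G_{ab}])+2\sum_{K}(\Tr KG_{ab})^2\Big].
\]
The first term equals $\sum_\nu(p-1)\kappa_\nu\Var_u\Tr(\hat M_\nu G)=O(p^2q/u^4)$. For any matrix $P$, the maps $M\mapsto PMP^t$ and $M\mapsto PM^tP^t$ have traces $(\Tr P)^2$ and $\Tr P^2$. We apply this to $P=G_{ab}K$ and compute both traces in the basis $(M_\nu)$. This gives
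\begin{equation}\label{eq:Q}
Q=-\sum_\nu(2-\epsilon_\nu)(p-1)\kappa_\nu(X_\nu-q\bar m^2)+O(p^2q/u^4),\qquad X_\nu=\E_u\Tr(\hat M_\nu^tG\hat M_\nu G).
\end{equation}

\emph{Step 4: two resolvents.} Drop the index $\nu$ and put $Y=G\hat MG$, so that $\|Y\|_2\le C\sqrt q/u^2$. By \eqref{eq:ibp} with $f_\iota=\Tr(\hat M^tA_\iota Y)$,
\begin{multline*}
uX=q\bar m+\E_u\Big[\Tr(\hat M^t\mathscr S[G]Y)+\Tr(Y\mathscr S[G\hat M^t])-\sum_\iota\Tr(A_\iota G)\Tr(\hat M^tA_\iota Y)\Big]\\+O(e^{-cN}/u^2).
\end{multline*}
The sum over $\iota$ is at most $4\|G\|_2\|Y\|_2\le C\sqrt{Nq}/u^3$ in absolute value. In the two other terms, replace the $G$ inside $\mathscr S$ by $\bar m\Id$. By \eqref{eq:poincare} this costs $O(N\sqrt q/u^4)$, and the two terms become $\sigma^2\bar m(1+\kappa)X$. Since $u-\sigma^2m(1+\kappa)=(1-\kappa\lambda)/m$, we find
\[
X-q\bar m^2=qm^2\frac{\kappa\lambda}{1-\kappa\lambda}+O\Big(\frac{\sqrt p\,q}{u^4}+\frac{e^{-cN}}{u^3}\Big).
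\]

\emph{Step 5: conclusion.} We have $(p-1)qm^2=\lambda(1+O(1/q))$ and $p^{5/2}q/u^4=O(q^{-1/2}\lambda)$. So \eqref{eq:Q} becomes $Q=-2\lambda H'(\lambda)+O(q^{-1/2}\lambda)$. As $\lambda'=-2\lambda m/(1-\lambda)$, equation \eqref{eq:loop} gives
\[
(\log Z_\chi)'=Nm+H'(\lambda)\lambda'+O(q^{-1/2}\lambda/u).
\]
Integrate from $u$ to infinity, using \eqref{eq:m} and $Z_\chi(u)/u^N\to\E\chi=1-O(e^{-cN})$.
\end{proof}

\subsection{Kac--Rice formula and pairs of Slater determinants}

Let $\mu$ be the invariant probability measure on $\M$, and let $x=e_1\wedge\dots\wedge e_p$. Let $\Pi_x$ project onto the span of the $n+1$ vectors $e_I$ with $|I\setminus[p]|\le1$. The projection $\Pi_y$ is defined in the same way for any $y\in\M$, using an orthonormal basis adapted to $y$. The function $\Re\langle S,\cdot\rangle$ on $\M$ has a critical point of value $v$ at $y$ exactly when $\Pi_yS=vy$. Its Hessian in the directions of the Grassmannian is then $W_y-v$, where $W_y$ is a linear function of $(1-\Pi_y)S$. For $S=T$, the matrix $W_y$ has the law of $W$. These facts and the next two lemmas are proved in Appendix \ref{app:geom}.

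\begin{lemma}\label{lem:KR}
Let $U\subset\M$ be open, and let $S$ be a Gaussian vector such that $\Pi_yS$ is nondegenerate for every $y\in U$. Let $k_y(v)$ be the density of $\Pi_yS$ at $vy$, divided by that of $\Pi_yT$. Then for measurable $h\ge0$,
\[
\E\sum_yh(y,S)=\int_U\int_0^\infty V\varphi(v)\,k_y(v)\,\E\big[\detp(v-W_y)h(y,S)\mid\Pi_yS=vy\big]\dd v\dd\mu(y).
\]
The sum runs over the local maxima of $\Re\langle S,\cdot\rangle$ in $U$ that have a positive value.
\end{lemma}

For $y\in\M$, let $r_1\le\dots\le r_p$ be the cosines and $s_1\ge\dots\ge s_p$ the sines of the principal angles between $x$ and $y$. Put $R=\prod r_i$. There are orthonormal vectors $v_1,\dots,v_p,f_1,\dots,f_p$ and a unit scalar $\zeta\in\K$ such that $x=v_1\wedge\dots\wedge v_p$ and
\begin{equation}\label{eq:expand}
y=\zeta\bigwedge_{i=1}^p(r_iv_i+s_if_i)=\zeta\sum_{P\subset[p]}\ \prod_{i\in P}s_i\prod_{i\notin P}r_i\ x^P .
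\end{equation}
Here $x^P$ is obtained from $x$ by replacing $v_i$ with $f_i$ for $i\in P$. We write $T'=(1-\Pi_x)T$.

\begin{lemma}\label{lem:geom}
Let $L\ge2$.
\begin{enumerate}
\item[(a)] $\int\prod_is_i^{-\beta(q-p)}\dd\mu\le(Cd)^{p^2}$.
\item[(b)] $\mu(\sum s_i^2\le L)\le(CL/p)^{N/2}$.
\item[(c)] Let $S=T$ or $T'$. Let $M$ be the maximum of $|\langle S,y\rangle|$ over the \emph{complex} Slater determinants with $\sum s_i^2\le L$. Then $\E M^2\le Cn\log L$ and $\P(M>C\sqrt{n\log L})\le e^{-n}$, where $C$ is absolute.
\end{enumerate}
\end{lemma}

Let $\varrho\in(0,1]$, and let $T^{(1)},T^{(2)}$ be jointly Gaussian copies of $T$ with correlation $\varrho$. Define $g_\varrho(y;u,v)$ as the joint density of $(\Pi_xT^{(1)},\Pi_yT^{(2)})$ at $(ux,vy)$, divided by the product of the two marginal densities. In Appendix \ref{app:two} we choose orthonormal bases of the ranges of $\Pi_x$ and $\Pi_y$ whose matrix of scalar products $\bC$ is real and symmetric. Their first vectors, indexed by $0$, are $x$ and $\bar\zeta y$. The formula for Gaussian densities gives
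\begin{equation}\label{eq:g}
\log g_\varrho=-\frac\beta2\log\det(1-\varrho^2\bC^2)+\frac\beta2\left[\frac{2uv\Re(\zeta)\,\varrho\bC-(u^2+v^2)\varrho^2\bC^2}{1-\varrho^2\bC^2}\right]_{00}.
\end{equation}
The next lemma is the key inequality. It is proved in Appendix \ref{app:two}.

\begin{lemma}\label{lem:two}
For every $y$ we have $1-\|\bC\|^2\ge s_3^{12}$. Suppose now that all $r_i$ lie in $(0,1)$, and set
\[
\I=\frac12\sum_{i=1}^p\log\frac{1-\varrho^2R^2/r_i^2}{1-r_i^2}.
\]
There is a number $b\in[0,\frac12]$, depending only on $\varrho$ and the $r_i$, such that:
\begin{enumerate}
\item[(a)] $g_\varrho(y;u,v)\le\det(1-\varrho^2\bC^2)^{-\beta/2}\,e^{\beta b(u^2+v^2)/2}$;
\item[(b)] $\det(1-\varrho^2\bC^2)\ge(1-\varrho^2\|\bC\|^2)^{p^2+1}\,e^{2(q-p)\I}\prod_is_i^{2(q-p)}$;
\item[(c)] $\I\ge\frac13\sum r_i^2$ and $\I\ge pE_0(p)^2\,b$;
\item[(d)] if $\varrho=1$, then $\I\ge(1+\epsilon_0)pE_0(p)^2\,b$ and $b\le\frac{p-2}{4(p-1)}$.
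\end{enumerate}
\end{lemma}

Fix $\epsilon\in(0,1/10)$ and put $\eta=d^{-1/2+\epsilon}$. The points that are far from $x$ form the set
\[
\F=\big\{y\in\M:\ \hat u^2|\langle x,y\rangle|\le\eta,\quad \hat u\,|\Pi_xy|\le\eta,\quad \|\bC\|_2\le\eta\big\}.
\]
It is compact and invariant under $y\mapsto-y$. Given a constant $C_0\ge3$, to be chosen in each proof, we call $p$ \emph{small} if $p\le(\log d)^{C_0}$ and \emph{large} otherwise.

\begin{lemma}\label{lem:far}
We have $\mu(\F^c)\le d^{-10}$. If $p$ is large, then $\sum s_i^2\le\log^2d$ on $\F^c$. If $p$ is small, then for each fixed $c>0$,
\[
\int_{\F^c}e^{-cd\sum r_i^2}\prod_is_i^{-\beta(q-p)}\dd\mu\le\exp(-d^{\epsilon/3}).
\]
\end{lemma}

\begin{proof}
We use the entries of $\bC$ listed in Appendix \ref{app:two}. All of them are bounded by $\prod_{i\ge3}r_i\le\exp(1-\frac12\sum s_i^2)$. Hence $\sum s_i^2>\log^2d$ implies $y\in\F$. For large $p$, Lemma \ref{lem:geom}(b) then bounds $\mu(\F^c)$.

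Let $p$ be small and let $t=\sum r_i^2\le d^{-1+\epsilon/2}$. Then $R\le t^{3/2}$, $|\Pi_xy|^2\le(p+1)t^2$ and $\|\bC\|_2^2\le nt^2+3p^2t$. Since $\hat u^2\le d\pl(d)$, these bounds give $y\in\F$. Thus $t>d^{-1+\epsilon/2}$ on $\F^c$, and Lemma \ref{lem:geom}(a) gives the integral bound. The bound on $\mu(\F^c)$ follows because $\prod s_i^{-2}\ge e^t$.
\end{proof}

\section{Fluctuations and upper tail}\label{sec:gumbel}

Let $F(u)=\P(\inj T\le u)$ and $\mathcal A_u=\{\inj{ux+T'}\le u\}$. We take $W=W_x$, which is a function of $T'$. A norm is differentiable almost everywhere, so $\Re\langle T,\cdot\rangle$ almost surely has a unique maximizer $y^*\in\M$. Applying Lemma \ref{lem:KR} to the global maximum shows that $F$ has the density
\begin{equation}\label{eq:density}
F'(u)=V\varphi(u)Z(u)\,\E[\Delta_u\one_{\mathcal A_u}].
\end{equation}
By Lemma \ref{lem:Lambda} and Proposition \ref{prop:det}, for $u\ge u_0$,
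\begin{equation}\label{eq:intensity}
V\varphi(u)Z(u)=(1+O(d^{-1/2}))\,|\Lambda'(u)|.
\end{equation}
We will show that the expectation in \eqref{eq:density} is close to $F(u)$. This turns \eqref{eq:density} into a differential equation for $F$.

Define $u_\pm$ by $\Lambda(u_-)=\log d$ and $\Lambda(u_+)=1/d$. By Lemma \ref{lem:Lambda}, $u_-\ge u_0$ and $u_+-u_-\asymp(\log d)/\hat u$. Let $\mathcal D_u$ be the symmetric difference of $\mathcal A_u$ and $\{\inj T\le u\}$. The two estimates that we need are the following.

\begin{proposition}\label{prop:compare}
We have $\int_{u_-}^{u_+}\P(\mathcal D_u)\dd u\le C\eta/\hat u$.
\end{proposition}

\begin{lemma}\label{lem:cov}
For $u\ge u_0$ we have $\big|\E[\Delta_u\one_{\inj T\le u}]-F(u)\big|\le Cd^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gumbel}]
Write $F'=|\Lambda'|(F+e)$ on $[u_-,\infty)$. By Lemma \ref{lem:W}, every event $\mathcal A$ satisfies $\E[\Delta_u\one_{\mathcal A}]\le d^\epsilon\P(\mathcal A)+C/d$. Together with \eqref{eq:density}, \eqref{eq:intensity} and Lemma \ref{lem:cov}, this gives
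\[
|e(u)|\le d^\epsilon\,\P(\mathcal D_u)+Cd^{-1/2}.
\]

To treat $u\ge u_+$, use Proposition \ref{prop:compare} to pick $u_1\in[u_+-1/\hat u,u_+]$ with $\P(\mathcal D_{u_1})\le C\eta$. By \eqref{eq:density} and \eqref{eq:intensity}, $1-F(u_1)\le C\Lambda(u_1)\le C/d$. Hence $\P(\mathcal A_{u_1}^c)\le C\eta$. The events $\mathcal A_u$ increase with $u$, by the triangle inequality. So $\P(\mathcal D_u)\le C\eta$ for all $u\ge u_+$.

On $[u_-,u_+]$ the function $\Lambda$ decreases and $|\Lambda'|\le C\hat u\Lambda$. Combining the two ranges, we obtain
\begin{equation}\label{eq:error}
\int_u^\infty|\Lambda'|\,|e|\dd v\le Cd^\epsilon\eta\,\Lambda(u)\qquad\text{for all }u\ge u_- .
\end{equation}
Now $(Fe^\Lambda)'=e^\Lambda|\Lambda'|\,e(u)$, and $Fe^\Lambda\to1$ at infinity. Therefore
\begin{equation}\label{eq:F}
\big|F(u)-e^{-\Lambda(u)}\big|\le\int_u^\infty e^{\Lambda(v)-\Lambda(u)}|\Lambda'(v)|\,|e(v)|\dd v\le Cd^\epsilon\eta\,\Lambda(u).
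\end{equation}
For $u\ge u_*$ we have $\Lambda\le1$, so $1-e^{-\Lambda}\ge\Lambda/2$. This proves the tail estimate.

By \eqref{eq:error} and \eqref{eq:F}, the $L^1$ distance between $F'$ and $(e^{-\Lambda})'$ on $[u_-,u_+]$ is at most $Cd^\epsilon\eta\log^2d$. On this interval put $s=a_*(u-u_*)=O(\log d)$. Lemma \ref{lem:Lambda} gives
\[
\Lambda=e^{-s}\big(1+O(d^{-1}\log^2d)\big),\qquad |\Lambda'|=a_*\Lambda\,\big(1+O(d^{-1}\log d)\big).
\]
Thus $(e^{-\Lambda})'$ is the rescaled Gumbel density up to a factor $1+O(d^{-1}\log^3d)$. Its mass on $[u_-,u_+]$ is $1-O(1/d)$. So the total variation distance is at most $Cd^{-1/2+2\epsilon}\log^2d$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Let $h=\one_{\inj T\le u}$, and let $h=\sum_{\mathcal S}h_{\mathcal S}$ be its orthogonal (Hoeffding) decomposition over sets $\mathcal S$ of the independent coordinates $T_I$. For a $p$-subset $I_0$, let $\mathcal N(I_0)=\{I:|I\setminus I_0|=2\}$. Then
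\[
\Var\E[h\mid T_I,\ I\in\mathcal N(I_0)]=\sum_{\emptyset\ne\mathcal S\subset\mathcal N(I_0)}\E h_{\mathcal S}^2 .
\]
By permutation invariance, the left side does not depend on $I_0$. Each nonempty $\mathcal S$ lies in at most $\binom p2\binom q2$ of the sets $\mathcal N(I_0)$. Averaging over $I_0$ bounds the variance by $n^2/D$, which is at most $C/d$ by \eqref{eq:D}. The variable $\Delta_u$ depends only on the coordinates in $\mathcal N([p])$, and it has mean one and bounded variance. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

Proposition \ref{prop:compare} rests on the following statement about the conditioned field $f_u(y)=\Re\langle ux+T',y\rangle$. We prove it in the two subsections below.

\begin{proposition}\label{prop:near}
For $u\in[u_-,u_+]$ we have $\P\big(\max_\M f_u>u\ge\max_\F f_u\big)\le d^{-10}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
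Let $M'=\max_\F\Re\langle T',\cdot\rangle\ge0$, attained at a point $y'$ that depends only on $T'$. Put $\Xi=\inj T-M'$. Then $\Xi\ge\Re\langle\Pi_xT,y'\rangle$. Since $\Pi_xT$ is independent of $y'$, the definition of $\F$ gives $\E\Xi_-\le\eta/\hat u$.

In the other direction, $\Xi\le\Re\langle\Pi_xT,y^*\rangle$ if $y^*\in\F$, and $\Xi\le\inj T$ in any case. The point $y^*$ has law $\mu$, so $\P(y^*\notin\F)\le d^{-10}$. By permutation invariance, $\E\Re(\overline{T_I}\,y_I^*)=\E\inj T/D$ for every $I$. Lemma \ref{lem:geom}(c) with $L=p$ gives $\E\inj T^2\le C\hat u^2$. Hence, by \eqref{eq:D},
\[
\E\,\Xi\le\frac{n+1}D\,\E\inj T+\E\big[(\inj T+|\Pi_xT|)\one_{y^*\notin\F}\big]\le\frac C{d\hat u}.
\]
So $\E|\Xi|\le C\eta/\hat u$.

For $u\in[u_-,u_+]$ we have $|\max_\F f_u-M'|\le2\eta/\hat u$. Outside the event of Proposition \ref{prop:near}, $\mathcal A_u$ coincides with $\{\max_\F f_u\le u\}$. Therefore
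\[
\P(\mathcal D_u)\le d^{-10}+\P\big(|\inj T-u|\le|\Xi|+2\eta/\hat u\big).
\]
Since $\Xi$ does not depend on $u$, integrating over $u$ gives the claim.
\end{proof}

\subsection{Large $p$}

Let $M$ be the maximum in Lemma \ref{lem:geom}(c) for $S=T'$ and $L=\log^2d$. We have $u\ge c\sqrt{n\log p}$ with $c$ absolute. So for a sufficiently large absolute constant $C_0$, we have $M\le u/10$ with probability at least $1-e^{-n}$. We show that $f_u\le u$ on $\F^c$ whenever this holds.

Let $y\in\F^c$, so that $\sum s_i^2\le L$. If $R\le1/\sqrt2$, then $f_u(y)\le u/\sqrt2+u/10<u$. Otherwise $y=\zeta w(B)/|w(B)|$ with $\|B\|_2\le1$, in the chart $w$ of Appendix \ref{app:geom}. On the complex unit ball, the polynomial $B\mapsto\langle T',w(B)\rangle$ is bounded by $\sqrt e\,M$. It vanishes to second order at $0$. The Schwarz lemma gives
\[
f_u(y)\le\frac{u+\sqrt e\,M\|B\|_2^2}{\sqrt{1+\|B\|_2^2}}\le u .
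\]
This proves Proposition \ref{prop:near} for large $p$.

\subsection{Small $p$}

Put $\delta=d^{-4p}$. By Lemma \ref{lem:W}, with probability $1-e^{-cd}$ we have $\|W\|\le(1-c)u$ and $|T'|\le d^p$.

\emph{Step 1: on this event, $f_u\le u$ wherever $s_3\le\delta$.} We use the expansion \eqref{eq:expand}. The description of $W$ in Appendix \ref{app:geom} gives, for real $\tau_i$,
\[
\Big|\sum_{i<j}\tau_i\tau_j\langle T',x^{\{i,j\}}\rangle\Big|\le\frac12\|W\|\,|\tau|^2 .
\]
Suppose first that $s_1\le\sqrt\delta$, and take $\tau_i=s_i/r_i$. Then $R\le(1+|\tau|^2)^{-1/2}$ and $(2d)^p|\tau|\le1$, so
\[
f_u(y)\le\frac{u+\frac12(1-c)u|\tau|^2+(2d)^p|\tau|^3}{\sqrt{1+|\tau|^2}}\le u .
\]
Suppose next that $s_1>\sqrt\delta$. In \eqref{eq:expand}, every set $P\ne\{1,2\}$ with $|P|\ge2$ has a coefficient at most $s_1s_3\le\sqrt\delta s_1^2$. Also $|\langle T',x^{\{1,2\}}\rangle|\le\|W\|$. Hence
\[
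f_u(y)\le u\big(r_1r_2+(1-c)s_1s_2\big)+(2d)^p\sqrt\delta\,s_1^2\le u\sqrt{1-cs_1^2}+s_1^2\le u .
\]

\emph{Step 2: the remaining points.} Let $U=\{s_3>\delta\}\setminus\F$. It is enough to bound the mean number $\mathfrak n$ of local maxima of $f_u$ in $U$ with value above $u$. By Lemma \ref{lem:two}, $1-\|\bC\|^2\ge\delta^{12}$ on $U$. So Lemma \ref{lem:KR} applies to $S=ux+T'$, with $k_y(v)=g_1(y;u,v)$.

We first bound the conditional determinant. Let $\mathcal Z$ be the orthogonal complement of all the $v_i$ and $f_i$; it has dimension $q-p$. Split the tangent space of the Grassmannian at $y$ into the directions that point into $\mathcal Z$ and the remaining $\beta p^2$ real directions. The first diagonal block of $W_y$ involves only components of $T$ with two factors in $\mathcal Z$. These are independent of $(\Pi_xT,\Pi_yT)$. So, under the conditioning, this block has the law of $W$ with parameters $(p,q-p)$. The second diagonal block has trace zero. Fischer's determinant inequality and the arithmetic--geometric mean inequality give
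\[
\E[\detp(v-W_y)\mid\Pi_xT=ux,\ \Pi_yT=vy]\le v^{\beta p^2}Z_{p,q-p}(v)\le e^{Cp^2}Z(v).
\]
For the last inequality, note that by Proposition \ref{prop:det},
\[
\log(Z(v)/v^N)=N\big(\lambda/2-\log(1+\lambda)\big)+O(1).
\]
The bracket is a bounded Lipschitz function of $\sigma^2/v^2$. Replacing $q$ by $q-p$ changes $N$ by $\beta p^2$ and $\sigma^2/v^2$ by $O(p^2/N)$.

We next integrate over $v$. By \eqref{eq:m} and Lemma \ref{lem:two}(d),
\[
\frac{nm(v)}v+b\le\frac{3p-2}{4(p-1)}+O(1/d)\le\frac9{10}.
\]
So $\log(\Lambda(v)e^{\beta bv^2/2})$ has derivative at most $-cv$. With \eqref{eq:intensity} this gives
\[
\int_u^\infty V\varphi(v)Z(v)e^{\beta b(u^2+v^2)/2}\dd v\le C\Lambda(u)e^{\beta bu^2}.
\]
Since $\Lambda(u)\le\log d$, parts (a) and (b) of Lemma \ref{lem:two} now yield
\[
\mathfrak n\le e^{\pl(d)}\int_{\F^c}e^{-\beta((q-p)\I-bu^2)}\prod_is_i^{-\beta(q-p)}\dd\mu .
\]
Finally, $u^2=(1+o(1))pqE_0(p)^2$. Parts (c) and (d) give $(q-p)\I-bu^2\ge cd\sum r_i^2$. By Lemma \ref{lem:far}, $\mathfrak n\le\exp(\pl(d)-d^{\epsilon/3})$. This completes the proof of Proposition \ref{prop:near}. \qed

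\section{Lower tail}\label{sec:lower}

The lower tail follows from a representation of $T$ as an approximate average of Slater determinants.

\begin{proposition}\label{prop:average}
Fix $\varrho\in(0,1)$. There are functions $\mathcal L_y=\mathcal L_y(T)\ge0$, $y\in\M$, with $\E\mathcal L_y=1$, such that $\bar y=\int y\,\mathcal L_y\dd\mu(y)$ satisfies
\[
\E\Big|T-\frac D{\varrho\hat u}\,\bar y\Big|^2=o(D).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Psi(t)=\frac\beta2(t^2-1-2\log t)$. Chernoff's bound gives $\P(|T|\le t\sqrt D)\le e^{-D\Psi(t)}$ for $t<1$, and $\P(|T|\ge t\sqrt D)\le e^{-D\Psi(t)}$ for $t>1$. Choose $t_1>1$ with $\Psi(t_1)>\Psi(\theta)$, and consider the convex body
\[
\mathcal B=\{S:\ \inj S\le\theta\hat u,\ |S|\le t_1\sqrt D\}.
\]
Let $\varrho\in(\theta,1)$. Every $S\in\mathcal B$ satisfies $|\langle\bar y,S\rangle|\le\theta\hat u\int\mathcal L_y\dd\mu$. By Proposition \ref{prop:average},
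\[
\E\max_{S\in\mathcal B}\Re\langle T,S\rangle\le\frac{\theta D}\varrho+t_1\sqrt D\;\E\Big|T-\frac D{\varrho\hat u}\bar y\Big|=\Big(\frac\theta\varrho+o(1)\Big)D .
\]
Urysohn's inequality states that a convex body has at most the volume of the Euclidean ball with the same mean width; see \cite{AS17}. We have $\E|T|\sim\sqrt D$, and $\varrho$ can be taken arbitrarily close to $1$. Therefore
\begin{equation}\label{eq:vol}
\operatorname{vol}(\mathcal B)\le\operatorname{vol}\big\{S:|S|\le(\theta+o(1))\sqrt D\big\}.
\end{equation}
Among sets of a given volume, the centered ball has the largest Gaussian measure. Hence
\[
\P(\inj T\le\theta\hat u)\le\P(T\in\mathcal B)+e^{-D\Psi(t_1)}\le e^{-D(\Psi(\theta)-o(1))}.
\]

For the reverse bound, let $t<\theta$. A change of variables gives
\[
\P(\inj T\le\theta\hat u)=t^{\beta D}\,\E\Big[e^{\beta(1-t^2)|T|^2/2}\,\one_{t\inj T\le\theta\hat u}\Big].
\]
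The indicator tends to $1$ in probability by Theorem \ref{thm:gumbel}, and so does $|T|^2/D$. The right side is thus at least $e^{-D(\Psi(t)+o(1))}$. Let $t\uparrow\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:average}]
Put $v=\sqrt\varrho\,\hat u$. For $j=1,2$ let $T^{(j)}=\sqrt\varrho\,T+\sqrt{1-\varrho}\,\tilde T^{(j)}$, where the $\tilde T^{(j)}$ are independent copies of $T$. Define $\mathcal L_y$ as the conditional density of $\Pi_yT^{(1)}$ at $vy$ given $T$, divided by its unconditional density. This weight favors the points that are almost critical at height $\varrho\hat u$. By Bayes' rule and conditional independence,
\[
\E\mathcal L_y=1,\qquad \E[\mathcal L_yT]=\E[T\mid\Pi_yT^{(1)}=vy]=\varrho\hat u\,y,\qquad \E[\mathcal L_x\mathcal L_y]=g(y):=g_\varrho(y;v,v).
\]
In particular $\E\Re\langle T,\bar y\rangle=\varrho\hat u$. After expanding the square, it remains to prove that
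\begin{equation}\label{eq:second}
\E|\bar y|^2=\int\Re\langle x,y\rangle\,g(y)\dd\mu(y)\le(1+o(1))\frac{\varrho^2\hat u^2}D .
\end{equation}
We choose $C_0=8/(1-\varrho)$.

\emph{The set $\F^c$, for small $p$.} By Lemma \ref{lem:two}(c), $bv^2\le\varrho q\I$. Hence $(q-p)\I-bv^2\ge cd\sum r_i^2$. Parts (a) and (b) of that lemma, together with Lemma \ref{lem:far}, give
\[
\int_{\F^c}g\dd\mu\le(1-\varrho^2)^{-(p^2+1)}\exp(-d^{\epsilon/3})=o(1/D),
\]
because $\log D=\pl(d)$.

\emph{The set $\F^c$, for large $p$.} Since $b\le\frac12$, we have $g\le C^Ne^{\beta v^2/2}$ everywhere, and $v^2=(\varrho+o(1))n\log p$. Lemmas \ref{lem:far} and \ref{lem:geom}(b) give
\[
\int_{\F^c}g\dd\mu\le\big(Cp^{\varrho-1+o(1)}\log^2d\big)^{N/2}\le e^{-n}=o(1/D),
\]
because $D\le2^d$.

\emph{The set $\F$.} Using \eqref{eq:g}, write $\log g=h_0+h_1$, where $h_0$ is even and $h_1$ is odd under $y\mapsto-y$. The column of $\bC$ with index $0$ has norm $|\Pi_xy|$. On $\F$ we therefore have
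\[
h_0=O\big(\|\bC\|_2^2+v^2|\Pi_xy|^2\big)=o(1),\qquad
h_1=\beta\varrho v^2\big(\Re\langle x,y\rangle+O(\eta|\Pi_xy|^2)\big)=o(1).
\]
Since $\F=-\F$, the integral over $\F$ in \eqref{eq:second} equals $\int_\F\Re\langle x,y\rangle e^{h_0}\sinh h_1\dd\mu$. By symmetry,
\[
\int|\langle x,y\rangle|^2\dd\mu=\beta\int(\Re\langle x,y\rangle)^2\dd\mu=\frac1D,\qquad \int|\Pi_xy|^2\dd\mu=\frac{n+1}D .
\]
We bound one factor $|\Pi_xy|$ by $\eta/\hat u$ and apply the Cauchy--Schwarz inequality. The integral over $\F$ is then at most
\[
(1+o(1))\,\beta\varrho v^2\Big(\frac1{\beta D}+\frac{C\eta^2\sqrt{n+1}}{\hat uD}\Big)=(1+o(1))\frac{\varrho^2\hat u^2}D .
\]
This proves \eqref{eq:second}.
\end{proof}

\section{The two scaling regimes and normalized states}\label{sec:cor}

We use Bernstein's inequality in the form
\begin{equation}\label{eq:chi}
\P\big(\big||T|^2/D-1\big|>t\big)\le2e^{-ct^2D},\qquad 0<t\le1 .
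\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
Let $p$ be fixed. The large deviation limit follows from Theorem \ref{thm:gumbel} and \eqref{eq:logLambda}. At $u=\hat u$ we have $\lambda=(p-1)/z_p+O(1/d)$. Hence
\[
\frac{a(\hat u)}{\beta\hat u}\to\frac{z_p-1}{z_p+p-1}=\frac{\log z_p}{E_0(p)^2}.
\]
Stirling's formula gives
\[
\log V=\frac N2(1-\log q)-\Big(\frac{\beta p(p+1)}4-\frac p2\Big)\log q+O(1).
\]
Also $\varphi(u)/a(u)\asymp u^{\beta-2}e^{-\beta u^2/2}$. Since $\Sigma_p(E_0(p))=0$, the terms of order $N$ in $\log\Lambda(\hat u)$ cancel, and $\log\Lambda(\hat u)=-\vartheta\log d+O(1)$. Lemma \ref{lem:Lambda} turns this into the expansion of $u_*$.

Now let $p=\lfloor\alpha d\rfloor$ and $u^2/n=\gamma_\alpha(d)^2+t$ with $t$ bounded. Then $1/\lambda\sim\log d$. Comparing \eqref{eq:gamma} with \eqref{eq:logLambda} gives $\frac2N\log\Lambda(u)=-t+o(1)$. This locates $u_*$ and gives $a_*\sim\beta u_*$. Taking $t=2\epsilon+o(1)$ gives the limit $-\beta\epsilon$.

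For the normalized state, apply \eqref{eq:chi} with $t=\log^{-2}d$. The exceptional probability is negligible because $t^2D/n\to\infty$. Outside the exceptional event, normalizing changes $u^2/n$ by $o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:states}]
We have
\[
\frac{a_*u_*}2\big(\Gamma_*-\GME(\psi_f)\big)=a_*u_*\log\frac{\inj T}{u_*}-\frac{a_*u_*}2\log\frac{|T|^2}D .
\]
By \eqref{eq:chi} and \eqref{eq:D}, the last term is $O(d^{-1/2}\log d)$ with probability $1-O(1/d)$. When $|a_*(\inj T-u_*)|\le\log d$, the first term equals $a_*(\inj T-u_*)+O(d^{-1}\log^2d)$. Theorem \ref{thm:gumbel} and the boundedness of the Gumbel density give the first claim.

For the second claim, fix $\theta\in(e^{-s/2},1)$. The event in question depends only on the direction of $T$. For large $d$, the part of the corresponding cone inside the ball of radius $\sqrt D$ lies in $\mathcal B$. By \eqref{eq:vol}, its probability is at most $(\theta+o(1))^{\beta D}$. Let $\theta\downarrow e^{-s/2}$.
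\end{proof}

\appendix

\section{Geometry of the Grassmannian}\label{app:geom}

\noindent{\bf Chart and Hessian:} View $B\in\K^{q\times p}$ as a map from the span of $e_1,\dots,e_p$ to its orthogonal complement, and let
\[
w(B)=\bigwedge_{i=1}^p(e_i+Be_i),\qquad 1+\|B\|_2^2\le|w(B)|^2=\det(1+B^*B)\le e^{\|B\|_2^2}.
\]
The singular values of $B$ are the numbers $s_i/r_i$. The map $(\phi,B)\mapsto e^{\mathrm i\phi}w(B)/|w(B)|$ is a chart of $\M$ at $x$, isometric at the origin. The phase $\phi$ is absent in the real case.

The part of $w(B)$ of degree $k$ lies in the span of the $e_I$ with $|I\setminus[p]|=k$. Hence $x$ is a critical point of $\Re\langle S,\cdot\rangle$ with value $v$ exactly when $\Pi_xS=vx$. The quadratic part of $\langle S,w(B)\rangle$ is
\[
\sum_{i<j,\ a<b}t_{ij,ab}\,(B_{ai}B_{bj}-B_{bi}B_{aj}),
\]
where the $t_{ij,ab}$ are, up to signs, the coordinates $\overline{S_I}$ with $|I\setminus[p]|=2$. Write the real part of this form as $\frac12\langle B,W_xB\rangle_\R$. Separating real and imaginary parts shows that $W_x$ is a linear combination of the $A_\iota$, and that it has the law of $W$ when $S=T$. The modulus of the form is at most $\frac12\|W_x\|\|B\|_2^2$; in the complex case, multiply $B$ by a phase to see this. At a critical point the Hessian is $W_x-v$, with one more eigenvalue $-v$ in the complex case.

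\begin{proof}[Proof of Lemma \ref{lem:KR}]
We apply the weighted Kac--Rice formula \cite[Chapter 6]{AW09} to the gradient of $\Re\langle S,\cdot\rangle$. In this finite-dimensional setting it is the area formula for the projection $(y,S)\mapsto S$, defined on the manifold of pairs for which $y$ is critical. It therefore holds for all measurable weights. By Sard's theorem, the critical points in $U$ are almost surely nondegenerate.

At a local maximum of value $v$, the absolute Hessian determinant is $v^{\beta-1}\detp(v-W_y)$. The density of $\Pi_yT$ at $vy$ is $(\beta/2\pi)^{\beta(n+1)/2}e^{-\beta v^2/2}$. The Grassmannian has volume $(2\pi/\beta)^{N/2}V$, and $\M$ fibers over it with fibers of measure $2$ or $2\pi$. The product of these factors is $V\varphi(v)\detp(v-W_y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
(a) Let $y$ be spanned by the columns of a $d\times p$ Gaussian matrix $Y$, and let $Y_2$ consist of its last $q$ rows. Then $\prod s_i^2=\det(Y_2^*Y_2)/\det(Y^*Y)$, and this ratio is independent of $Y^*Y$. By Gram--Schmidt, the two determinants are products of independent Gamma variables, of shapes $\beta(q-j)/2$ and $\beta(d-j)/2$ respectively, for $0\le j<p$. The integral therefore equals
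\[
\prod_{j=0}^{p-1}\frac{\Gamma(\beta(p-j)/2)\,\Gamma(\beta(d-j)/2)}{\Gamma(\beta(q-j)/2)\,\Gamma(\beta(2p-j)/2)}\le(Cd)^{p^2}.
\]

(b) In the Grassmannian, the set lies in a geodesic ball of radius $\frac\pi2\sqrt L$. The curvature is nonnegative. By Bishop's comparison theorem, the volume of this ball is at most that of a Euclidean ball, and hence at most $(CL/N)^{N/2}$. By \eqref{eq:V}, the total volume is at least $(c/q)^{N/2}$.

(c) Each subspace in question is the image of the span of $e_1,\dots,e_p$ under $\exp\left(\begin{smallmatrix}0&-B^*\\B&0\end{smallmatrix}\right)$, for some $B\in\C^{q\times p}$ with $\|B\|_2\le\frac\pi2\sqrt L$. Its orthogonal projector $P$ is a Lipschitz function of $B$ in Hilbert--Schmidt norm, with an absolute constant. For two Slater determinants $y,\tilde y$ with projectors $P,\tilde P$ and mutual angles given by $r_i,s_i$,
\[
\min_{|\zeta|=1}|y-\zeta\tilde y|^2=2\Big(1-\prod r_i\Big)\le2\sum s_i^2=\|P-\tilde P\|_2^2 .
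\]
So for $t\le2$ our set is covered by $(C\sqrt L/t)^{2n+1}$ balls of radius $t$. Dudley's entropy bound \cite[Chapter 8]{Ver18} gives $\E M\le C\sqrt{n\log L}$. Gaussian concentration gives both claims.
\end{proof}

\section{Computation of the two-point function}\label{app:two}

\noindent{\bf The matrix $\bC$:} In the notation of \eqref{eq:expand}, let $y_i=r_iv_i+s_if_i$ and $y_i'=s_iv_i-r_if_i$. Choose an orthonormal basis of the complement $\mathcal Z$ of all the $v_i$ and $f_i$. The range of $\Pi_x$ has an orthonormal basis consisting of $x$ and the vectors obtained from $x$ by replacing one $v_i$ with some $f_j$ or with a basis vector of $\mathcal Z$. We use the corresponding basis for $\Pi_y$, with $y_i,y_j'$ in place of $v_i,f_j$.

Vectors with different degrees in $\mathcal Z$, or in one of the planes spanned by $v_i,f_i$, are orthogonal. So $\bC$ is block diagonal, with the following blocks.
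\begin{itemize}
\item Replacing $v_i$ by a basis vector of $\mathcal Z$ gives the scalar $R/r_i$, repeated $q-p$ times.
\item Replacing $v_i$ by $f_j$ with $j\ne i$ gives the scalar $-R/(r_ir_j)$.
\item The vectors $x,x^{\{1\}},\dots,x^{\{p\}}$ give the block
\[
\bC_0=R\,\mathbf w\mathbf w^t-\operatorname{diag}\big(0,R/r_1^2,\dots,R/r_p^2\big),\qquad \mathbf w=(1,s_1/r_1,\dots,s_p/r_p)^t .
\]
\end{itemize}
The entries of $\bC_0$ are $\pm R$, $Rs_i/r_i$ and $Rs_is_j/(r_ir_j)$. All these expressions extend by continuity to $r_i=0$.

\begin{proof}[Proof of Lemma \ref{lem:two}]
\emph{The norm of $\bC$.} The scalar blocks are at most $r_3$ in absolute value. To treat $\bC_0$, identify the span of the $x^P$ with the tensor product of the $p$ planes. The span of $x,x^{\{1\}},\dots,x^{\{p\}}$ lies in the corresponding span for the first three planes, tensored with the other planes. The same holds for $y$. So it suffices to bound $\|\bC_0\|$ when $p=3$, and we may assume $s_3>0$.

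In that case $\det(1-\bC_0^2)$ is the squared determinant of the components of the four basis vectors for $y$ along $x^{\{1,2,3\}},x^{\{2,3\}},x^{\{1,3\}},x^{\{1,2\}}$. Since $y_i'+(r_i/s_i)y_i=v_i/s_i$, row operations make this matrix triangular. Its diagonal is $s_1s_2s_3$, $s_2s_3/s_1$, $s_1s_3/s_2$, $s_1s_2/s_3$. Hence
\[
1-\|\bC_0\|^2\ge\det(1-\bC_0^2)=(s_1s_2s_3)^4\ge s_3^{12}.
\]

\emph{Parts (a) and (b).} Part (b) follows from the list of blocks, because the last two kinds have total dimension $p^2+1$. For (a), put $c_\pm=[(1\pm\varrho\bC_0)^{-1}]_{00}$. The second term of \eqref{eq:g} equals
\[
\frac\beta2\Big(u^2+v^2-\frac{c_+}2|u+\zeta v|^2-\frac{c_-}2|u-\zeta v|^2\Big).
\]
We have $c_\pm\ge1/(1\pm\varrho R)$, so $c_-\ge1$ and $c_+\ge\frac12$. Thus (a) holds with $b=\max(0,1-c_+)$.

\emph{The first inequality in (c).} With cyclic indices, and since $p\ge3$,
\[
1-\varrho^2R^2/r_i^2\ge1-r_{i+1}^2r_{i+2}^2\ge\sqrt{(1-r_{i+1}^4)(1-r_{i+2}^4)} .
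\]
Therefore $\I\ge\frac12\sum\log(1+r_i^2)\ge\frac13\sum r_i^2$.

\emph{Reduction to equal angles.} For the remaining claims we may assume $b>0$. Put $R'=\varrho R$. The Sherman--Morrison formula gives
\[
b=1-c_+=\frac{R'\prod_i(1-R'/r_i^2)}{\det(1+\varrho\bC_0)} .
\]
The denominator is positive. At most one factor in the numerator is nonpositive, because $r_ir_j>R'$ for $i\ne j$. Since $b>0$, we conclude that $r_i^2>R'$ for all $i$. The same formula then reads
\[
\frac1b=\frac1{R'}+1+\sum_{i=1}^p\frac{1-r_i^2}{r_i^2-R'} .
\]
Write $r_i=e^{-t_i}$ and $R'=e^{-t'}$, so that $0<t_i<t'/2$. On $(0,t'/2)$, both functions
\[
t\mapsto\frac{1-e^{-2t}}{e^{-2t}-R'},\qquad t\mapsto\log\frac{1-e^{-2(t'-t)}}{1-e^{-2t}}
\]
are convex. The first equals $(1-R')\sum_{j\ge0}R'^{\,j}e^{2(j+1)t}-1$. The second has second derivative $\sinh^{-2}t-\sinh^{-2}(t'-t)\ge0$. With $r=R^{1/p}$, Jensen's inequality gives
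\[
\frac1b\ge\frac1{R'}+1+p\,\frac{1-r^2}{r^2-R'},\qquad \I\ge\frac p2\log z,\qquad\text{where } z=\frac{1-R'^2/r^2}{1-r^2}>1 .
\]

\emph{Equal angles.} Using $z-1=(r^2-R')(1+R'/r^2)/(1-r^2)$, we find
\[
\frac{z-1}b-2(z+p-1)\ge\Big(1-\frac{R'}{r^2}\Big)\left[\frac{(1+r^2/R')(1-R')}{1-r^2}-p\right].
\]
The square bracket decreases in $R'$, and $R'\le r^p$. At $R'=r^p$ it equals $r^{2-p}\sum_{j=0}^{p-2}r^{2j}-(p-1)$, which is nonnegative by the arithmetic--geometric mean inequality. Hence
\[
b\le\frac{z-1}{2(z+p-1)}=\frac{\log z}{2\,\mathcal E_p(z)}\le\frac{\I}{p\,\mathcal E_p(z)} .
\]
Since $\mathcal E_p\ge E_0(p)^2$, this proves (c). If $\varrho=1$, then $z=\sum_{j=0}^{p-2}r^{2j}\le p-1$. Lemma \ref{lem:E0} then gives $\mathcal E_p(z)\ge(1+\epsilon_0)E_0(p)^2$, and the first bound on $b$ is at most $\frac{p-2}{4(p-1)}$. This proves (d).
\end{proof}

\end{document}
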